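# The Cost of Learning While Protecting Information Rents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer who delegates his decisions to a learning algorithm risks teaching the platform what he is willing to pay. Okumura (2025) shows that, with one good and a fixed action set, this risk can be removed at essentially no cost in the regret rate. We ask what protection costs in general markets. An algorithm is *protective* if no adaptive principal, whatever her prior, earns appreciably more than the optimal static revenue. With $d$ goods and an unknown convex tariff, ordinary learning takes polynomially many periods. We show that every algorithm with small average regret at a horizon below $e^{cd}$ loses almost all its surplus, under some prior that nearly reproduces any given one-good screening problem. For arbitrary finite markets, we identify the quantity that governs the cost. It is the *appraisal complexity*: the number of type-independent observations needed to estimate the optimal payoff of a type named afterward. Any learner becomes protective if it appraises first and then runs under a spending cap and a payoff floor. Conversely, appraisal is unavoidable if valuations span the range of prices and the buyer runs sufficiently many parallel campaigns. Under these two conditions, the minimax regret of protective learning is ordinary minimax regret plus appraisal complexity, truncated at the horizon. This holds up to a polynomial change of accuracy, logarithmic factors, and factors polynomial in the inverse accuracy and the number of campaigns.

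## 1 Introduction

Learning algorithms are useful in large markets because they search selectively. An advertiser cannot try every keyword, and a firm buying computing capacity cannot try every configuration. Their algorithms use what they know about their owners' preferences to decide where to look.

The platform sees where the algorithm looks. If its data link a buyer's interests to his willingness to pay, it can personalize a price before the algorithm first encounters that price. The buyer then observes no change in terms and has nothing to punish. How much must he explore, beyond what his own decision requires, to keep his information rent?

Okumura (2025) answers this question for one good and a fixed action set. His algorithms sample every action on a type-independent schedule and exit if later terms depart from those recorded. They preserve static screening rents, and one of them attains the minimax regret rate up to logarithms. Sampling every action is negligible in that setting, but it is what learning algorithms for large markets are designed to avoid. This paper determines how much type-independent exploration is needed.

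We study repeated trade in a market with an arbitrary class of stationary policies. The agent privately knows his valuation and his tastes over products, and he may run several campaigns in parallel. We call his algorithm $\varepsilon$-protective if, under every prior, an adaptive principal earns at most $\varepsilon$ per period above the optimal static revenue.

Our first result is that protection can be exponentially expensive. Suppose the agent buys bundles of $d$ goods under an unknown convex tariff. Standard algorithms learn in polynomially many periods. Yet against *every* algorithm that learns within $e^{cd}$ periods, a principal with a suitable prior extracts almost the full surplus (Theorem 1). Valuations under this prior can have any prescribed finite distribution, and tastes are nearly identical across types. With high probability, everything the agent sees agrees with one fixed tariff.

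Our main result characterizes the cost in finite markets. Let $N$ be the number of type-independent observations needed to estimate the best payoff available to a type that is named only afterward. Suppressing accuracy parameters, logarithms, and dependence on the number of campaigns,

$$\text{minimax regret with protection}\ \asymp\ \text{ordinary minimax regret}+\min\{N,T\}.$$

The upper bound holds in every finite market (Theorem 2). The agent needs only to set his budget before revealing anything, and can then search openly with any learner. The lower bound (Theorem 3) requires that valuations span the range of prices, and that the number of campaigns exceed a threshold independent of the market's size. Examples show that neither requirement can be dropped.

**Related literature.** The closest paper is Okumura (2025). We take from it the problem, the static benchmark, and the combination of type-independent exploration with exit. Its extraction results concern no-external-regret algorithms and three particular bandit rules. The related method of Brown, Schneider, and Vodrahalli (2023) also relies on regret guarantees against nonstationary opponents. Our lower bounds use only performance against stationary policies. The underlying force is the ratchet effect (Hart and Tirole, 1988; Laffont and Tirole, 1988). Work on strategically robust learning uses benchmarks in which the opponent knows the learner's payoffs or value distribution (Braverman et al., 2018; Deng, Schneider, and Sivan, 2019; Zhao, 2026).

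Private information retrieval (Chor et al., 1995), private sequential learning (Tsitsiklis, Xu, and Xu, 2018; Xu, Xu, and Yang, 2021), and covert learning (Canetti and Karchmer, 2021) impose secrecy as a constraint. Reward-free and task-agnostic exploration assume that the objective is unavailable while data are collected (Jin et al., 2020; Zhang, Ma, and Singla, 2020). Our agent knows his objective and may reveal it, and the reward-free requirement emerges from the principal's incentives. The requirement concerns the optimal value only, which can be easier to estimate than an optimal action (Kong, Valiant, and Brunskill, 2020).

Several tools are borrowed. The tariffs in Theorem 1 adapt the hidden-set functions of Goemans et al. (2009) and Svitkina and Fleischer (2011). The discount in Theorem 2 is a standard device for approximate incentives (Balcan et al., 2008). Theorem 3 uses a coupling of Maurer, Pietrzak, and Renner (2007) and an equal-revenue prior, as in Bergemann, Brooks, and Morris (2015).

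**Roadmap.** Section 2 sets out the model, and Section 3 gives the exponential lower bound. Section 4 defines protection and appraisal. Sections 5 and 6 state the two halves of the characterization. Section 7 gives examples, and Section 8 concludes. The appendix contains the proofs.

## 2 Model

### 2.1 Markets and learning algorithms

A *market* consists of a set $X$ of products, an action set $\mathcal A$, a set $G$ of *tastes* $g:X\to[0,1]$, and a nonempty class $\mathcal M$ of *policies*. An outcome $y=(x,p)$ is a product and a payment $p\in[0,1]$. A policy $M$ assigns each action a distribution $M(\cdot\mid a)$ over outcomes. An opt-out action always yields no payment and a null product, worth zero to every taste.

Except in the bundle market of Section 3, the sets of actions, products, outcomes, and tastes are finite. The class $\mathcal M$ may be infinite.

Let $v_M(a,g)$ and $p_M(a)$ be the means of $g(x)$ and $p$ under $M(\cdot\mid a)$, and define

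$$U_M(\theta,g)=\max_a\{\theta v_M(a,g)-p_M(a)\}.$$

The agent runs $k\ge1$ *campaigns*, each a copy of the market. His fixed private type is $\tau=(\theta,g_1,\dots,g_k)\in[0,1]\times G^k$. In each of $T$ periods he chooses one action per campaign, observes the resulting outcomes, and receives

$$\frac1k\sum_{\ell=1}^k\bigl(\theta g_\ell(x_\ell)-p_\ell\bigr).$$

Values and payments are always averaged over campaigns in this way. A *learning algorithm* $\mathcal L$ maps $(\tau,T)$ to a possibly randomized strategy, to which the agent commits. It knows the market and may coordinate its campaigns freely.

### 2.2 Stationary and adaptive principals

A *stationary principal* fixes $(M_1,\dots,M_k)\in\mathcal M^k$ and draws outcomes independently across campaigns and periods.

An *adaptive principal* knows $\mathcal L$ and has a finitely supported prior $\pi$ over types, which the algorithm does not know. Each period she selects a mechanism, that is, a map from action vectors to outcome vectors that respects opting out. She may use the history and her private randomization. Equivalently, she chooses the outcomes after seeing the current actions.

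Write $\bar p_\tau$ and $\bar u_\tau$ for type $\tau$'s expected time-average payment and payoff. Her revenue is $\sum_\tau\pi_\tau\bar p_\tau$, and $V_T(\pi,\mathcal L)$ is its supremum over her strategies.

### 2.3 Regret

The worst-case cumulative regret of $\mathcal L$ against stationary principals is

$$\operatorname{Reg}_T(\mathcal L)=\sup_{\tau,\,(M_\ell)\in\mathcal M^k}\ T\Bigl(\frac1k\sum_\ell U_{M_\ell}(\theta,g_\ell)-\bar u_\tau\Bigr).$$

The ordinary minimax regret is $R^*(T)=\inf_{\mathcal L}\operatorname{Reg}_T(\mathcal L)$.

## 3 Limits of fast learning

The *bundle market* has $d$ goods and a single campaign. The agent chooses $a\in[0,1]^d$, receives that bundle, and pays $p(a)$. The unknown tariff is convex and nondecreasing, with $p(0)=0$ and $|p(a)-p(a')|\le\|a-a'\|_\infty$. A taste is a probability vector $g$, and the payoff is $\theta\langle g,a\rangle-p(a)$.

Ordinary learning is fast here. A Lipschitz convex loss on this domain can be minimized from bandit feedback with regret $\tilde O(\operatorname{poly}(d)\sqrt T)$ (Agarwal et al., 2013).

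**Theorem 1 (Full extraction from every fast learner).** *Fix valuations $0<\theta_1<\dots<\theta_n\le1$ and $\zeta>0$. There are $c>0$ and $d_0$ such that the following holds in the bundle market whenever $d\ge d_0$ and $T\le e^{cd}$. For every algorithm with $\operatorname{Reg}_T(\mathcal L)\le cT$, there are tastes $g_1,\dots,g_n$ and a strategy for the principal such that*

1. *$|\langle g_i-g_j,a\rangle|\le\zeta$ for all $i,j$ and all bundles $a$;*
2. *each type $\tau_j=(\theta_j,g_j)$ pays $\bar p_{\tau_j}\ge\theta_j-\zeta$.*

Each type in the proof wants a large set of goods, and these sets almost coincide. The principal prepares one package discount per type, priced just below his valuation. She activates the first package that the agent's search approaches and discards the rest. To learn quickly, the agent must approach his own package. He does not know how the other packages differ from his, so he is exponentially unlikely to approach one of them first.

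## 4 Protecting information rents

### 4.1 The static screening benchmark

A static mechanism $D$ assigns each type in the support of $\pi$ a lottery over $X^k$ and a payment $P_D(\tau)\in[0,1]$. Let $U_D(\tau)$ be the resulting payoff. Let $\operatorname{Rev}^*(\pi)$ be the largest revenue of an incentive compatible (IC) and individually rational (IR) mechanism.

For $\xi\ge0$, let $u^*_\xi(\tau,\pi)$ be the smallest payoff of type $\tau$ among IC and IR mechanisms earning at least $\operatorname{Rev}^*(\pi)-\xi$. Thus $u_0^*$ is Okumura's static screening rent.

**Definition 1.** An algorithm is *$\varepsilon$-protective* at horizon $T$ if $V_T(\pi,\mathcal L)\le\operatorname{Rev}^*(\pi)+\varepsilon$ for every $\pi$. Let $R^*_\varepsilon(T)$ be the infimum of $\operatorname{Reg}_T$ over such algorithms.

In the one-good model, an asymptotic ceiling of this kind is necessary for no dynamic rent extraction (Okumura, 2025, Proposition 5). Our theorems also give direct statements about rents. Theorem 1 violates both the ceiling and the rent guarantee, because its small taste differences are of little use in static screening.

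**Corollary 1.** *Fix probabilities $\pi_j>0$ on the valuations in Theorem 1. Let $p^*$ be the highest optimal price for a single good, and let $\Pi$ be its revenue. For every $\zeta'>0$ and all sufficiently small $\zeta$, the types in Theorem 1 satisfy*

$$\operatorname{Rev}^*(\pi)\le\Pi+\zeta',\qquad u^*_0(\tau_j,\pi)\ge(\theta_j-p^*)_+-\zeta'.$$

*Every strategy earning within $\zeta$ of $V_T(\pi,\mathcal L)$ leaves the agent $\sum_j\pi_j\bar u_{\tau_j}\le2\zeta$.*

### 4.2 Appraisal

An *explorer* chooses actions in one campaign, adaptively and possibly at random, without being given a type.

**Definition 2.** The *appraisal complexity* $N(\eta)$ is the least number of periods after which some explorer can output a function $\widehat U$ such that

$$\Pr_M\bigl(|\widehat U(\theta,g)-U_M(\theta,g)|\le\eta\bigr)\ge\tfrac23\qquad\text{for each }M\in\mathcal M,\ \theta\in[0,2],\ g\in G.$$

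This quantity is purely statistical: it involves no prior and no strategic principal. The explorer need not identify a good action for any type.

## 5 A robust version of any learning algorithm

Fix a base algorithm $\mathcal B$ and $\varepsilon\in(0,1)$. Set

$$\alpha=\varepsilon/3,\qquad \eta_0=\alpha^2/16,\qquad m_0=\lceil18\log(3kT|G|/\eta_0)\rceil,\qquad T_1=m_0N(\eta_0).$$

The algorithm $\mathsf A(\mathcal B)$ has three phases.

**Phase 1: appraisal.** In each campaign $\ell$, run the explorer for accuracy $\eta_0$ independently $m_0$ times. Take the median estimate at each point of $(\eta_0\mathbb Z\cap[0,2])\times G$. Choose $\widehat M_\ell\in\mathcal M$ whose payoff function is within $\eta_0$ of all these medians. If there is none, use a fixed default policy.

**Phase 2: learning under a budget.** Let $\hat u=\frac1k\sum_\ell U_{\widehat M_\ell}(\theta,g_\ell)$. Let $(\hat v,\hat p)$ be the mean value and payment of an action vector that maximizes $\theta v-(1-\alpha)p$ under $(\widehat M_\ell)_\ell$. Start $\mathcal B(\tau,T)$. After each period $t$ of this phase, check that, within the phase,

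$$\text{total payment}\le t\hat p+\alpha T,\qquad\text{total payoff}\ge t\hat u-\alpha T.\tag{1}$$

**Phase 3: exit.** If either inequality fails, opt out of all campaigns permanently.

**Theorem 2 (Appraisal is sufficient).** *Consider any finite market and any $k\ge1$, and suppose $T_1+1\le\alpha T$.*

1. *The regret satisfies*
$$\operatorname{Reg}_T(\mathsf A(\mathcal B))\le(1+144\varepsilon^{-2})\operatorname{Reg}_T(\mathcal B)+2T_1+55\varepsilon^{-2}.$$
2. *For every strategy of the principal, there are a random IC and IR mechanism $D$, common to all types, and random numbers $\Gamma_\tau\in[0,1]$ such that*
$$\bar p_\tau\le\mathbb E[\Gamma_\tau P_D(\tau)]+\varepsilon,\qquad\bar u_\tau\ge\mathbb E[\Gamma_\tau U_D(\tau)]-\varepsilon.$$
*In particular, $\mathsf A(\mathcal B)$ is $\varepsilon$-protective.*
3. *Suppose also that, for some constant $\Lambda$, $v_M(a,g)\le\Lambda p_M(a)$ for all $M,a,g$. Then for every $\xi>0$, every strategy earning at least $\operatorname{Rev}^*(\pi)-\varepsilon$ satisfies*
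$$\sum_\tau\pi_\tau\bigl(u^*_\xi(\tau,\pi)-\bar u_\tau\bigr)_+\le\frac{2\varepsilon}\xi+(3\Lambda+1)\varepsilon.$$

The key observation is that the payoff function bounds expenditure, by an envelope argument. The agent therefore knows how much a near-optimal action can cost before he knows which action it is. His budgets across types are, up to the discount, the payments of a single IC mechanism. Whatever the principal learns from his later search, she cannot collect much more than those budgets.

## 6 Optimality of appraisal

The converse uses the following condition on the range of valuations.

**Assumption 1 (Coverage).** There is an integer $\Lambda\ge2$ such that, for all $M\in\mathcal M$ and $g\in G$:

- (a) opting out is optimal at valuation $1/\Lambda$;
- (b) some action with $v_M(a,g)=1$ is optimal at valuation $1/2$.

For a posted price, this says that the price lies in $[1/\Lambda,1/2]$. Part (a) is the condition in part 3 of Theorem 2.

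**Theorem 3 (Appraisal is necessary).** *Consider any finite market satisfying Assumption 1, and fix $\eta\in(0,1)$.*

1. *Let $\varepsilon=\eta^2/(2048\Lambda)$ and $k\ge256\varepsilon^{-4}$. For every $T$,*
$$R^*_\varepsilon(T)\ge\frac{\varepsilon^3}{32}\min\Bigl\{T,\Bigl\lfloor\frac{\varepsilon^5N(\eta)}{5k^2}\Bigr\rfloor\Bigr\}.$$
2. *There is $\xi>0$, depending only on $\eta$ and $\Lambda$, with the following property. Suppose $k\ge1/\xi$ and $\operatorname{Reg}_T(\mathcal L)<\xi\min\{T,\lfloor\xi N(\eta)/k^2\rfloor\}$. Then for some prior, $V_T(\pi,\mathcal L)\ge\operatorname{Rev}^*(\pi)+\xi$, and every strategy earning within $\xi$ of $V_T(\pi,\mathcal L)$ gives*
$$\sum_\tau\pi_\tau\bar u_\tau\le\sum_\tau\pi_\tau u^*_\xi(\tau,\pi)-\xi.$$

The constants have not been optimized. Their important feature is that they depend on the market only through $\Lambda$.

The proof has three steps. First, if appraisal is hard, the minimax theorem supplies a random taste and two random policies, one more generous to that taste than the other. An explorer who does not know the taste cannot tell them apart. The principal can postpone choosing between the policies until the agent's actions distinguish them. When that happens, she has evidence about his taste.

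Second, she takes a prior under which high-valuation and low-valuation types have the same tastes except in a few marked campaigns. When the agent distinguishes the policies in a marked campaign, she infers that his valuation is high. She then tilts the undecided campaigns toward the less generous policy.

Third, under an equal-revenue prior, a tilt of size $\beta$ raises revenue by order $\beta\eta$. Marking a fraction of order $\beta^2$ lets her act before the agent can reliably detect the change in odds. The marks raise static revenue by only order $\beta^2$, so a small tilt beats the static benchmark.

To summarize, consider a sequence of finite markets indexed by $d$. Call it *efficiently learnable* if, for some polynomial $q$, we have $R^*(T)\le\varepsilon T$ for all $d,k,\varepsilon$ and all $T\ge q(d,k,1/\varepsilon)$. Call it *efficiently learnable with protection* if the same holds for $R^*_\varepsilon(T)$.

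**Corollary 2 (Characterization).** *There is an absolute constant $C$ such that, in every finite market and for every $\varepsilon\in(0,1)$,*

$$R^*(T)\le R^*_\varepsilon(T)\le\frac C{\varepsilon^2}\Bigl(R^*(T)+1+N(\varepsilon^2/144)\log\frac{2kT|G|}\varepsilon\Bigr).$$

*Suppose a sequence of finite markets satisfies Assumption 1 with a common $\Lambda$, and $\log|G|$ is polynomially bounded in $d$. It is efficiently learnable with protection if and only if it is efficiently learnable and $N(\eta)$ is polynomially bounded in $d$ and $1/\eta$.*

## 7 Examples

In both examples there are $K$ products, and each taste values exactly one of them, at one.

**Example 1 (A large catalog).** Action $i$ buys product $i$ at a fixed unknown price in $\{1/4,1/2\}$. One purchase per campaign reveals all the agent needs, so $R^*(T)\le1$.

Appraisal is much slower. When all prices are $1/2$, an explorer with $n$ periods tries some product with probability at most $n/K$. Estimating that product's price requires this probability to be at least $1/3$. Hence $K/3\le N(\eta)\le K$ for $\eta\le1/16$. For fixed small $\varepsilon$ and fixed large $k$, protection therefore raises regret from a constant to order $\min\{K,T\}$, up to logarithms.

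Variants of this example show why Theorem 3 needs its conditions. Consider the rule that buys the desired product once, continues only if the purchase was worthwhile, and exits at any change in terms. Its regret is at most one, and it is $(2/T)$-protective in each of three cases, although $N$ remains of order $K$.

- If $k=1$, static item prices replicate what the principal can earn.
- If prices lie in $\{0,1/2\}$, part (a) of coverage fails, and the static price $1/2$ earns as much.
- If each product either costs $1/2$ or is unavailable, part (b) fails, and the same static price earns as much.

**Example 2 (Known prices, unknown interface).** Every product costs $1/2$. Actions $1,\dots,2K$ map onto products through an unknown nondecreasing surjection. The optimal payoff is known, so $N(\eta)=0$. With binary search as the base learner, protective regret is $O(\varepsilon^{-2}\log K)$. Forming a full empirical menu would take $2K$ periods. Appraisal can thus be far cheaper than recording the menu.

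## 8 Conclusion

Under coverage and with sufficiently many campaigns, protection requires the agent to pay for an estimate of what the market offers every type. It requires little more. This cost vanishes relative to the horizon in a small fixed market, but it can dominate the cost of learning in a large one.

Our lower bounds use worst-case priors that link tastes to valuations, and our upper bound counts observations rather than computation. The cost under restricted priors, and a general characterization for a single campaign, remain open.

# Appendix

We use Hoeffding's (1963) inequality. A sum of $n$ independent terms, each in an interval of length $b$, exceeds its mean by $x$ or more with probability at most $\exp(-2x^2/(nb^2))$. The same bound holds for sampling without replacement, and for the running maximum of a martingale with such increments.

## A Extraction in the bundle market

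### A.1 Proof of Theorem 1

Choose $\delta\le\min\{\zeta/3,\theta_1/2,1/n\}$ with $1/\delta$ a positive integer. Put $\chi=\theta_1/2$, $q_j=\theta_j-\delta\ge\chi$, and $c=\min\{\delta^2,\delta\chi^3/64\}$. Let $m$ be the largest multiple of $1/\delta$ not exceeding $\chi d/3$. For large $d$, we have $m\ge\chi d/4$ and $m/(d-m)\le\chi/2$.

*Tastes.* Draw disjoint sets of goods $C,I_1,\dots,I_n$ uniformly at random, with $|C|=(1-\delta)m$ and $|I_j|=\delta m$. Let $S_j=C\cup I_j$, and let $g_j$ be uniform on $S_j$. Part 1 holds for every draw.

*Tariffs.* Let $\mathcal K=\{y\in[0,1/m]^d:\sum_iy_i\le1\}$, and define

$$p_0(a)=\max_{y\in\mathcal K}\langle y,a\rangle,\qquad p_j(a)=\max\Bigl\{\langle y,a\rangle:y\in\mathcal K,\ \sum_{i\in S_j}y_i\le q_j\Bigr\}.$$

These are admissible tariffs. Let $B(a)$ index the $m$ largest coordinates of $a$, with fixed tie-breaking, and put $f_j(a)=|B(a)\cap S_j|/m$. The vector $\mathbf 1_{B(a)}/m$ attains $p_0(a)$, so

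$$f_j(a)\le\chi\quad\Longrightarrow\quad p_j(a)=p_0(a).\tag{2}$$

*Stationary runs.* Let type $\tau_j$ face $p_j$ throughout. The vector $q_jg_j$ is feasible in the definition of $p_j$. Hence $p_j(a)\ge q_j\langle g_j,a\rangle$, with equality at $a=\mathbf 1_{S_j}$. The payoff from $a$ is therefore at most $\delta\langle g_j,a\rangle$, and the optimal payoff is $\delta$. The regret bound forces the expected time average of $\langle g_j,a_t\rangle$ to be at least $1-c/\delta\ge1-\delta$. The average payment is thus at least $\theta_j-2\delta$.

In this run, the actions depend only on $S_j$ and the algorithm's randomization. Condition on both. Then $I_j$ is a uniform subset of $S_j$, and each $I_i$ with $i\ne j$ is a uniform subset of its complement. Fix $t$ and $i\ne j$. With probability at least $1-2e^{-\delta\chi^2m/8}$,

$$\frac{|B(a_t)\cap I_j|}{\delta m}>f_j(a_t)-\frac\chi4,\qquad\frac{|B(a_t)\cap I_i|}{\delta m}<\frac{3\chi}4.$$

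These inequalities give

$$f_i(a_t)<(1-\delta)f_j(a_t)+\delta\chi\le\max\{f_j(a_t),\chi\}.\tag{3}$$

Summed over $t,i,j$, the failure probabilities are at most $2n^2Te^{-\delta\chi^3d/32}$, which is below $\delta$ for large $d$. Fix sets for which this sum, now over the algorithm's randomization alone, is at most $\delta$.

*The adaptive strategy.* The principal charges $p_0$ until the first period in which $\max_if_i(a_t)>\chi$. In that period and all later ones she charges $p_i$, where $i$ is a maximizer in that period.

Couple the play of $\tau_j$ with his stationary run. If (3) always holds in the stationary run, then (2) makes the runs agree before the switch, and (3) ensures that any switch is to $p_j$. The runs therefore coincide with probability at least $1-\delta$, and $\bar p_{\tau_j}\ge\theta_j-3\delta$. ∎

### A.2 Proof of Corollary 1

The values and payments assigned by an IC and IR bundle mechanism form a one-good mechanism that is IR, and IC up to $\zeta$. Selling the grand bundle at $p^*$ earns $\Pi$. Hence, as $\zeta\to0$, every limit of the value–payment vectors of optimal bundle mechanisms is an optimal one-good mechanism, whatever the dimensions and tastes.

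Every optimal one-good mechanism leaves type $j$ at least $(\theta_j-p^*)_+$ (Okumura, 2025, Proposition 4). Compactness of $[0,1]^{2n}$ gives the two displayed bounds. Finally, a strategy within $\zeta$ of $V_T$ earns at least $\sum_j\pi_j\theta_j-2\zeta$, and $\bar u_{\tau_j}\le\theta_j-\bar p_{\tau_j}$. ∎

## B Sufficiency of appraisal (Theorem 2)

### B.1 Stationary regret

Each median errs by more than $\eta_0$ with probability at most $e^{-m_0/18}$. There are at most $3k|G|/\eta_0$ medians, so all are accurate with probability at least $1-1/T$. On that event, $U_{\widehat M_\ell}$ and $U_{M_\ell}$ differ by at most $2\eta_0$ on the grid. Both are nondecreasing and 1-Lipschitz in $\theta$, so they differ by at most $3\eta_0$ on $[0,2]\times G$.

On this event, take any action vector with true mean value $v$, mean payment $p$, and payoff gap $r\ge0$ from the optimum. Accuracy at the valuations $\theta/(1-\alpha)$ and $\theta$ gives

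$$\theta v-(1-\alpha)p\le\theta\hat v-(1-\alpha)\hat p+3\eta_0,$$
$$\theta v-p\ge\hat u-3\eta_0-r\ge\theta\hat v-\hat p-3\eta_0-r.$$

Subtracting yields $p\le\hat p+(6\eta_0+r)/\alpha$.

Couple Phase 2 with an uninterrupted $T$-period run of $\mathcal B$. Let $\tilde R$ be the sum of that run's gaps, so $\mathbb E\tilde R\le\operatorname{Reg}_T(\mathcal B)$. Suppose $\tilde R\le\eta_0T$. Then, for every $t$, the first $t$ mean payments sum to at most $t\hat p+7\eta_0T/\alpha\le t\hat p+\alpha T/2$. The first $t$ mean payoffs sum to at least $t\hat u-4\eta_0T\ge t\hat u-\alpha T/2$.

A test can then fail only if a realized total departs from its sum of means by $\alpha T/2$ in the relevant direction. This has probability at most $2e^{-\alpha^2T/8}$. Regret per period is at most two in Phase 1 and at most one after exit. Total regret is therefore at most

$$2T_1+\mathbb E\tilde R+T\Pr(\tilde R>\eta_0T)+1+2Te^{-\alpha^2T/8}.$$

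Markov's inequality and $2Te^{-\alpha^2T/8}\le6/\alpha^2$ prove part 1.

### B.2 Revenue and rents

Phase 1 does not use the type. Against any fixed strategy, $\widehat M=(\widehat M_\ell)_\ell$ therefore has the same law for every type. Let $D$ give each type his preferred option in $\widehat M$ after all payments are multiplied by $1-\alpha$. This mechanism is IC and IR, with

$$P_D(\tau)=(1-\alpha)\hat p,\qquad U_D(\tau)\le\hat u+\alpha.$$

Let $t$ be the number of Phase-2 periods whose tests pass. Apart from these, at most $T_1+1\le\alpha T$ periods involve trade. By (1), on every path the average payment is at most $(t/T)\hat p+2\alpha$, and the average payoff is at least $(t/T)\hat u-2\alpha$. Setting $\Gamma_\tau=\mathbb E_\tau[t/T\mid\widehat M]$ gives the inequalities in part 2. Since $P_D\ge0$ and $\Gamma_\tau\le1$, revenue is at most $\operatorname{Rev}^*(\pi)+\varepsilon$.

For part 3, let $\Delta\ge0$ be the revenue shortfall of $D$ from $\operatorname{Rev}^*(\pi)$. Part 2 and the assumed revenue imply

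$$\mathbb E\Delta+\sum_\tau\pi_\tau\mathbb E[(1-\Gamma_\tau)P_D(\tau)]\le2\varepsilon.$$

Moreover, $U_D(\tau)\le\hat v\le\Lambda\hat p\le\frac32\Lambda P_D(\tau)$. Thus

$$(u^*_\xi(\tau,\pi)-\bar u_\tau)_+\le\Pr(\Delta>\xi)+\tfrac32\Lambda\,\mathbb E[(1-\Gamma_\tau)P_D(\tau)]+\varepsilon.$$

Average over $\pi$ and apply Markov's inequality. ∎

## C Necessity of appraisal (Theorem 3)

It is convenient to index valuations by $\lambda=1/\theta$ and to write

$$W_M(\lambda,g)=\max_a\{v_M(a,g)-\lambda p_M(a)\}.$$

This function of $\lambda\ge0$ is convex, nonincreasing, and 1-Lipschitz. Coverage gives $W_M(0,g)=1$ and $W_M(\Lambda,g)=0$. It also makes $W_M(\cdot,g)$ affine on $[0,2]$, since one action is optimal at both endpoints.

Throughout, $H$ is a positive integer with $h=1/H\le\eta/2$, $\gamma\in(0,1)$, and $T_0$ is an integer with $1\le T_0\le T$.

### C.1 A hard pair of policies

**Lemma A.1.** *Suppose $N(\eta)>8\Lambda H^3\gamma^{-2}T_0$. Then there are $\lambda^*\in h\mathbb Z\cap[2,\Lambda)$, a distribution $\rho$ on $G$, and finitely supported distributions $\nu_{g,0},\nu_{g,1}$ on $\mathcal M$ such that:*

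1. *$\mathbb E_{g\sim\rho}\bigl[\mathbb E_{\nu_{g,1}}W_M(\lambda^*,g)-\mathbb E_{\nu_{g,0}}W_M(\lambda^*,g)\bigr]\ge\eta/2$.*
2. *For every deterministic $T_0$-period explorer, the total variation distance between its histories under $M\sim\nu_{g,0}$ and $M\sim\nu_{g,1}$ has $\rho$-mean at most $\gamma$.*

*Proof.* For each $\lambda\in h\mathbb Z\cap[2,\Lambda]$ and $r\in h\mathbb Z\cap[0,1]$, consider a zero-sum game. The tester chooses a deterministic explorer and a rule mapping its history and a taste to "high" or "low." Nature chooses $(g,M_0,M_1)$ with

$$W_{M_0}(\lambda,g)\le r,\qquad W_{M_1}(\lambda,g)\ge r+\eta/2.$$

The tester receives $\Pr_{M_1}(\text{high for }g)-\Pr_{M_0}(\text{high for }g)$. He has finitely many pure strategies, so the minimax theorem applies.

If some game has value below $\gamma$, a finite mixture of triples holds every tester below $\gamma$. Take $\rho$ to be its taste marginal and $\nu_{g,b}$ the conditional law of $M_b$. Property 1 is immediate, and optimizing the tester's rule gives property 2. Also $\lambda^*<\Lambda$, because $W$ vanishes at $\Lambda$.

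Otherwise, the tester can guarantee $\gamma$ in every game in which Nature has a move. Repeat each of these randomized testers $m=\lceil2\gamma^{-2}\log(3(H+1))\rceil\le4H\gamma^{-2}$ times. For each $g$, thresholding the frequency of "high" distinguishes $W\le r$ from $W\ge r+\eta/2$ with error probability at most $e^{-m\gamma^2/2}\le1/(3(H+1))$. If either case is impossible for $g$, use a constant answer.

Estimate $W_M(\lambda,g)$ by the smallest $r$ declared low. With probability at least $2/3$, all tests for this $(\lambda,g)$ are correct, and the estimate lies in $(W-\eta/2,\,W+h]$. Rounding $\lambda$ to the grid then gives error at most $\eta$ at any given $\lambda\in[2,\Lambda]$.

This estimates $U_M(\theta,g)=\theta W_M(1/\theta,g)$ on $[1/\Lambda,1/2]$. Below that interval $U_M=0$, and above it $U_M(\theta,g)=U_M(1/2,g)+\theta-1/2$. There are at most $2\Lambda H^2$ games, so $N(\eta)\le8\Lambda H^3\gamma^{-2}T_0$, a contradiction. ∎

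### C.2 Postponing the choice of policy

The next lemma is the coupling of Maurer, Pietrzak, and Renner (2007), in the form we need.

**Lemma A.2.** *In the setting of Lemma A.1, for each $g$ in the support of $\rho$ there is a simulator that answers actions with outcomes and may, at most once, request a bit $b$. Given $b$, its answers have the law generated by a stationary $M\sim\nu_{g,b}$. If $g\sim\rho$ is independent of an explorer's randomization, a request occurs within $T_0$ periods with probability at most $\gamma$.*

*Proof.* For a history $z=(a_1,y_1,\dots,a_t,y_t)$, put

$$F_b(z)=\mathbb E_{\nu_{g,b}}\prod_sM(y_s\mid a_s),\qquad F=\min\{F_0,F_1\},\qquad\bar F_b=F_b-F.$$

Then $\sum_yF_b(z,a,y)=F_b(z)$ and $\sum_yF(z,a,y)\le F(z)$.

Before any request, the simulator answers $a$ with $y$ with probability $F(z,a,y)/F(z)$. With the remaining probability it requests $b$. In that period and afterward, it draws $y$ in proportion to $\bar F_b(z,a,y)$.

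We claim that, given the actions in $z$, its outcomes arise without a request with probability $F(z)$, and with a request with probability $\bar F_b(z)$. This follows by induction, because the mass using the second rule at the next step is

$$\bar F_b(z)+F(z)-\sum_yF(z,a,y)=\sum_y\bar F_b(z,a,y).$$

The total probability is $F_b(z)$, as required.

For a deterministic explorer, the request probability is $1-\sum_zF(z)$, summed over its histories of length $T_0$. This is the total variation distance in Lemma A.1. Averaging covers randomized explorers. ∎

### C.3 Payments of a learner

Let $\tilde p_t$ be the realized average payment over the first $t$ periods, and put

$$\psi=\frac{\Lambda H\operatorname{Reg}_T(\mathcal L)}{T_0}+\frac1{\sqrt k}.$$

**Lemma A.3.** *Suppose the principal is stationary, and the pairs of agent taste and policy are drawn i.i.d. across campaigns. Let $w(\lambda)$ be the mean of $W$ under this law, and let $s(\lambda)=(w(\lambda)-w(\lambda+h))/h$. For an agent with $\lambda\in[1,\Lambda]$ and for $T_0\le t\le T$,*

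$$\mathbb E(s(\lambda)-\tilde p_t)_+\le\psi,\qquad\mathbb E(\tilde p_t-s(\lambda-h))_+\le\psi.$$

*Proof.* Let $\overline W$ be the average of $W$ over the realized campaigns. Let $v$ and $p$ be the averages of the mean values and payments of the first $t$ chosen action vectors. The gap $r=\overline W(\lambda)-v+\lambda p$ is nonnegative. Since every period has nonnegative expected regret, $\mathbb Er\le\Lambda\operatorname{Reg}_T(\mathcal L)/T_0$.

From $\overline W(\lambda\pm h)\ge v-(\lambda\pm h)p$ we obtain

$$\frac{\overline W(\lambda)-\overline W(\lambda+h)}h-\frac rh\ \le\ p\ \le\ \frac{\overline W(\lambda-h)-\overline W(\lambda)}h+\frac rh.$$

Each difference quotient averages $k$ i.i.d. variables in $[0,1]$, so its mean absolute deviation is at most $1/(2\sqrt k)$. The difference $\tilde p_t-p$ averages $kt$ martingale differences of variance at most $1/4$, so $\mathbb E|\tilde p_t-p|\le1/(2\sqrt k)$. Adding these errors proves both bounds. ∎

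### C.4 The prior and its static revenue

Assume the hypothesis of Lemma A.1, and fix $\beta\in(0,1/4]$ and $\delta\in(0,1)$. Draw $g_1,\dots,g_k$ independently from $\rho$. Independently, *mark* each campaign with probability $\delta$, and let $\hat\delta$ be the fraction marked. In a marked campaign, let $g'_\ell$ be a fresh draw from $\rho$. Elsewhere let $g'_\ell=g_\ell$.

For each realization, define a prior with one type for each $\lambda\in\{1,1+h,\dots,\Lambda-h\}$. Types with $\lambda<\lambda^*$ are *high* and have tastes $(g_\ell)$. The others are *low* and have tastes $(g'_\ell)$. Give type $\lambda$ the weight $\omega_\lambda$, where $\omega_1=1+h$ and all other weights equal $h$. The weights sum to $\Lambda$, and the prior is $\omega/\Lambda$.

Take any IC and IR mechanism, with values $v_\lambda$ and payments $P_\lambda$, and put $Y_\lambda=v_\lambda-\lambda P_\lambda$. Incentive compatibility gives $Y_\lambda\ge Y_{\lambda+h}+hP_{\lambda+h}$, except at the one step between high and low types, where at most $\hat\delta$ must be subtracted. Sum these inequalities and use $Y_{\Lambda-h}\ge0$, $Y_1\le1-P_1$, and $P_1\le1$. This gives

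$$\sum_\lambda\omega_\lambda P_\lambda\le1+h+\hat\delta.\tag{4}$$

### C.5 The adaptive strategy

In campaign $\ell$, the principal runs the simulator for $g_\ell$. Within each period she processes the campaigns in a fixed order. An *alarm* rings when a marked campaign first requests its bit, provided this happens within the first $T_0$ periods. While no alarm has rung, requested bits are fair. From the alarm onward, they equal one with probability $1/2-\beta$.

The probabilities below include the draw of tastes and marks. Let $\mathbb P$ be the law of play. Let $\mathbb Q^\circ$ be the law when all bits are fair, and $\mathbb Q$ the law when all bits are biased. Define the alarm event $S$ in the same way under all three laws. By Lemma A.2, play under $\mathbb Q^\circ$ or $\mathbb Q$ is play against a randomly drawn stationary principal. Also, $\mathbb P=\mathbb Q^\circ$ on $S^c$.

For the high types' tastes, let $(w^\circ,s^\circ)$ and $(w,s)$ be the functions of Lemma A.3 under $\mathbb Q^\circ$ and $\mathbb Q$. Lemma A.1 gives

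$$w^\circ(\lambda^*)-w(\lambda^*)\ge\beta\eta/2.\tag{5}$$

*Low types.* Work under $\mathbb Q^\circ$ and condition on campaign $\ell$ being marked. The agent's type and the randomization of all other simulators are independent of $g_\ell$. Together they form an explorer of campaign $\ell$. Lemma A.2 and a union bound give $\mathbb Q^\circ(S)\le k\gamma$.

The pairs $(g'_\ell,M_\ell)$ are i.i.d. under $\mathbb Q^\circ$. Their mean function $w'$ satisfies $w'\ge(1-\delta)w^\circ$ and $w'(\Lambda)=0$. By Lemma A.3, a low type's expected payment under $\mathbb P$ is at least $(w'(\lambda)-w'(\lambda+h))/h-\psi-k\gamma$. Summing gives

$$\sum_{\lambda\ge\lambda^*}\omega_\lambda\bigl(\mathbb E_{\mathbb P}\tilde p_T+\psi+k\gamma\bigr)\ge w^\circ(\lambda^*)-\delta.\tag{6}$$

*High types.* A high type's strategy does not depend on the marks, so each mark may be drawn when its campaign makes a request. Consider the requests made in the first $T_0$ periods and strictly before any alarm. Let $L$ be the product, over these requests, of $1/(1-2\beta)$ for a bit equal to one and $1/(1+2\beta)$ for a bit equal to zero.

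Then $d\mathbb P=L\,d\mathbb Q$ for the first $T_0$ periods. The same identity holds over the whole horizon on $S$, since the two laws have the same transitions after the alarm. Let $\phi$ be any number such that, for every high type,

$$\mathbb E_{\mathbb Q}[LZ]\le\phi\quad\text{whenever }0\le Z\le1\text{ and }\mathbb E_{\mathbb Q}Z\le\psi.\tag{7}$$

Put $\Delta_\lambda=s^\circ(\lambda-h)-s^\circ(\lambda)\ge0$. On $S$, the shortfall $s(\lambda)-\tilde p_T$ is at most its positive part. On $S^c$, it is at most

$$(s(\lambda)-\tilde p_{T_0})_++(\tilde p_{T_0}-s^\circ(\lambda-h))_++\Delta_\lambda+(s^\circ(\lambda)-\tilde p_T)_+.$$

By Lemma A.3 under $\mathbb Q$ and (7), the term on $S$ and the first term here each contribute at most $\phi$. By Lemma A.3 under $\mathbb Q^\circ$, the second and fourth terms each contribute at most $\psi$. Hence

$$\mathbb E_{\mathbb P}\tilde p_T\ge s(\lambda)-\Delta_\lambda-2\phi-2\psi.$$

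Because $w$ and $w^\circ$ are affine on $[0,2]$, we have $\omega_1s(1)=1-w(1+h)$ and $\Delta_1=0$. The sums over high types telescope:

$$\sum_{\lambda<\lambda^*}\omega_\lambda s(\lambda)=1-w(\lambda^*),\qquad\sum_{\lambda<\lambda^*}\omega_\lambda\Delta_\lambda\le h.$$

Combining these with (5) and (6) yields

$$\mathbb E\sum_\lambda\omega_\lambda\bar p_\lambda\ge1+\frac{\beta\eta}2-\delta-h-\Lambda(2\phi+2\psi+k\gamma),\tag{8}$$

where the expectation is over tastes and marks. Each realization of these defines a prior and a feasible strategy.

### C.6 The revenue ceiling (part 1)

Take

$$\beta=\frac\eta{64},\quad\delta=8\beta^2,\quad H=\Bigl\lceil\frac1{\Lambda\varepsilon}\Bigr\rceil,\quad\gamma=\frac{2\varepsilon}k,\quad T_0=\min\Bigl\{T,\Bigl\lfloor\frac{\varepsilon^5N(\eta)}{5k^2}\Bigr\rfloor\Bigr\}.$$

If $T_0=0$, there is nothing to prove. Otherwise, $\Lambda H\le2/\varepsilon$ gives $8\Lambda H^3\gamma^{-2}T_0\le4k^2\varepsilon^{-5}T_0<N(\eta)$, so Lemma A.1 applies. Suppose $\operatorname{Reg}_T(\mathcal L)\le\varepsilon^3T_0/32$. Then $\psi\le\varepsilon^2/8$.

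To bound $\phi$, follow the partial products defining $L$. Consider their square, multiplied by two before the alarm and by one afterward. Under $\mathbb Q$, each new factor has second moment $1/(1-4\beta^2)$, and each request rings the alarm with probability $\delta$. Since

$$\delta+\frac{2(1-\delta)}{1-4\beta^2}\le8\beta^2+2(1-4\beta^2)=2,$$

this process is a supermartingale. Thus $\mathbb E_{\mathbb Q}L^2\le2$, and Cauchy–Schwarz allows $\phi=\sqrt{2\psi}\le\varepsilon/2$.

Now $\beta\eta/2=16\Lambda\varepsilon$, $\delta=4\Lambda\varepsilon$, $h\le\Lambda\varepsilon$, and $2\phi+2\psi+k\gamma\le4\varepsilon$. Subtract the expectation of (4) from (8) and divide by $\Lambda$:

$$\mathbb E\bigl[V_T(\pi,\mathcal L)-\operatorname{Rev}^*(\pi)\bigr]\ge(16-8-2-4)\varepsilon=2\varepsilon.$$

Some realized prior therefore violates $\varepsilon$-protection. ∎

### C.7 Loss of rents (part 2)

Take $\beta=1/4$ and $\kappa=\eta/16$. Each factor of $L$ is at most two. Under $\mathbb P$, there are more than $m$ factors with probability at most $(1-\delta)^m$. We may therefore take

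$$\phi=\inf_{m\ge1}\{2^m\psi+(1-\delta)^m\},$$

which tends to zero with $\psi$ for fixed $\delta$.

Choose $\delta$, $h$, and $\gamma_0=k\gamma$ small, and then choose $\xi$ small, all depending only on $\eta$ and $\Lambda$. Set $T_0=\min\{T,\lfloor\xi N(\eta)/k^2\rfloor\}$. The hypotheses give $T_0\ge1$ and $\psi\le\Lambda H\xi+\sqrt\xi$. Lemma A.1 applies once $8\Lambda H^3\xi<\gamma_0^2$.

Markov's inequality gives $\Pr(\hat\delta>\sqrt\delta)\le\sqrt\delta$, and weighted revenue never exceeds $\Lambda$. With the parameters small enough, (8) therefore supplies a realization with

$$\hat\delta\le\sqrt\delta,\qquad\sum_\lambda\omega_\lambda\bar p_\lambda\ge1+\kappa.$$

Add a type with $\lambda=\Lambda$, tastes $(g'_\ell)$, and weight $\kappa$, and let $\pi$ be the normalized prior. This adapts the reweighting in Okumura (2025, Proposition 5). The same strategy shows that

$$V_T(\pi,\mathcal L)\ge\frac{1+\kappa}{\Lambda+\kappa}\ge\frac1\Lambda+\frac\kappa{3\Lambda}.\tag{9}$$

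Individual rationality gives $P_\Lambda\le v_\Lambda/\Lambda$. By (4), any IC and IR mechanism earns at most

$$\frac{1+h+\hat\delta+\kappa v_\Lambda/\Lambda}{\Lambda+\kappa}\le\frac1\Lambda+h+\sqrt\delta.\tag{10}$$

Letting every type choose his favorite products at price $1/\Lambda$ earns $1/\Lambda$. The left side of (10) then shows that every mechanism within $\xi$ of optimal has

$$1-v_\Lambda\le\iota:=\Lambda(h+\sqrt\delta+2\Lambda\xi)/\kappa.$$

Every type can imitate the added type, so

$$\sum_\tau\pi_\tau u^*_\xi(\tau,\pi)\ge\mathbb E_\pi\theta-\frac1\Lambda-\iota-\sqrt\delta.$$

By (9), every strategy within $\xi$ of $V_T$ leaves

$$\sum_\tau\pi_\tau\bar u_\tau\le\mathbb E_\pi\theta-\frac1\Lambda-\frac\kappa{3\Lambda}+\xi.$$

The parameters can be chosen so that $\iota+h+\sqrt\delta+2\xi\le\kappa/(3\Lambda)$. The last two displays then give the loss of rents, and (9) and (10) give the excess revenue. ∎

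## D The characterization (Corollary 2)

The first inequality is immediate. If $T_1+1\le\alpha T$, apply Theorem 2 to base algorithms whose regret approaches $R^*(T)$. Otherwise, always opting out is protective and has regret at most $T<(T_1+1)/\alpha$. This proves the second inequality, which gives the "if" direction.

Conversely, suppose the markets are efficiently learnable with protection. They are then efficiently learnable. Given $\eta$, take $\varepsilon$ as in part 1 of Theorem 3 and $k=\lceil256\varepsilon^{-4}\rceil$. Applying the hypothesis at accuracy $\varepsilon^3/64$ gives a horizon $T$, polynomial in $d$ and $1/\eta$, with $R^*_\varepsilon(T)\le\varepsilon^3T/64$. Theorem 3 forces $\lfloor\varepsilon^5N(\eta)/(5k^2)\rfloor\le T/2$. Hence $N(\eta)\le5k^2\varepsilon^{-5}(T+1)$, which is polynomial in $d$ and $1/\eta$. ∎
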